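# Boundedness of Generic Positive Semidefinite Completions Is Hard to Decide in Every Rank at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that some entries of a generic positive semidefinite matrix of rank $d$ are known. Jackson, Jordán and Tanigawa asked when the set of positive semidefinite completions of rank at most $d$ is bounded.

We show that, for every fixed $d\ge3$, deciding this from the positions of the known entries is $\forall\mathbb R$-hard. This holds even if no diagonal entry is known and the answer is promised to be the same for all generic matrices. When known diagonal entries are allowed, the problem is coNP-hard, under the same promise, for patterns that are one entry short of being minimally locally completable. The proofs construct generic frameworks whose limits at infinity are the orthogonal representations of a given graph.

We also prove, for matrices of order at least $d+1$, the necessary condition for unique completability that motivated the question.

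## 1 Introduction

A partially filled symmetric matrix determines a graph $G=(V,E)$ whose edges are the positions of the known entries. Known diagonal entries give loops, and there are no parallel edges. If the entries come from the Gram matrix of $p:V\to\mathbb R^d$, then the positive semidefinite completions of rank at most $d$ are the Gram matrices of the points of

$$X(G,p)=\{q:V\to\mathbb R^d \mid \langle q_i,q_j\rangle=\langle p_i,p_j\rangle \text{ for all } ij\in E\}.$$

This set is the *configuration space* of the *framework* $(G,p)$. It is bounded exactly when the set of completions is bounded.

The framework is *globally completable* if $X(G,p)$ is a single orbit of the orthogonal group $O(d)$, and *locally completable* if this holds in a neighbourhood of $p$. It is *generic* if the coordinates of $p$ are algebraically independent over $\mathbb Q$.

Singer and Cucuringu [13] brought methods from rigidity theory to the study of these properties, and Jackson, Jordán and Tanigawa [8, 9] developed the theory further. The minimum degree conjecture of [9] has since been proved in [3]. We consider the question with which [9] ends.

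Hendrickson [6] showed that a generic globally rigid framework with at least $d+2$ vertices remains rigid when any edge is deleted. His argument needs a compact configuration space. Compactness modulo translations is automatic for connected bar frameworks, and an elementary argument supplies it for the linearly constrained frameworks of [5]. It can fail for inner products. The authors of [9] therefore suggested that deleting an edge from a generic globally completable framework leaves one that is locally completable or has an unbounded configuration space. They then asked when a generic configuration space is bounded.

Call $G$ *always bounded* in $\mathbb R^d$ if $X(G,p)$ is bounded for every generic $p$, and *always unbounded* if it is unbounded for every generic $p$. Our main result, Theorem 8, is that distinguishing these two cases is $\forall\mathbb R$-hard for every fixed $d\ge3$. Here $\forall\mathbb R\supseteq\mathrm{coNP}$ consists of the complements of the problems in $\exists\mathbb R$, the class of problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients.

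The problem remains coNP-hard in the situation of Hendrickson's argument, where one edge has been deleted from a locally completable graph. Thus, for $d\geq 3$, always bounded graphs have no polynomially checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$, and no randomized polynomial-time test unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The closest earlier hardness results known to us concern linkages [11, 12] and rank-constrained completion [2, 10]. They all use specially chosen numerical data. With generic data, local completability [13] and global rigidity [4] have randomized polynomial-time tests. Our reduction has no control over the data and must work for every generic choice. It does so because a fixed inner product between two diverging vectors becomes orthogonality in the limit, whatever its value.

Section 2 contains preliminary results, including the necessary condition suggested in [9]. Section 3 analyses a small flexible framework which we call a hinge. In Section 4 we join hinges so that they can only diverge together, and only along an orthogonal representation of a given graph. Section 5 proves the hardness results, and Section 6 lists open problems.

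## 2 Preliminaries

### 2.1 The completability matrix

Let $f_G(q)=(\langle q_i,q_j\rangle)_{ij\in E}$, and let $C(G,q)$ be the Jacobian of $f_G$ at $q$. Its kernel is the space of *infinitesimal motions*, and its rank is largest when $q$ is generic. The graph $G$ is *c-independent* if this generic rank is $|E|$.

When $n=|V|\ge d$, a generic framework is locally completable if and only if the rank is $dn-\binom d2$ [13]. In this case we call $G$ locally completable, and every infinitesimal motion at a generic $p$ has the form $\dot p_i=Sp_i$ with $S$ skew-symmetric. If $G$ is also c-independent, it is *minimally locally completable*.

We use the following facts.

* If $G$ is c-independent and $p$ is generic, then the coordinates of $f_G(p)$ are algebraically independent [9, Proposition 11].
* Every generic realization of $K_{d,d,d}$ in $\mathbb R^d$ is globally completable [9, Lemma 9].
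* A *0-extension*, which adds a vertex with $d$ incident edges (possibly including a loop), preserves local completability [9, Lemma 2].
* Let $G\circ v$ be the *looped cone*, obtained by adding a looped vertex $v$ adjacent to all of $V$. Then $G$ is locally completable in $\mathbb R^d$ if and only if $G\circ v$ is locally completable in $\mathbb R^{d+1}$ [9, Lemma 6].

### 2.2 Graph operations

**Lemma 1.** *If $G$ is always bounded (resp. always unbounded) in $\mathbb R^d$, then so is $G\circ v$ in $\mathbb R^{d+1}$.*

*Proof.* Let $p$ be a generic realization of $G\circ v$. Move $p_v$ to the last coordinate axis by an orthogonal matrix with entries algebraic over $\mathbb Q(p_v)$. The first $d$ coordinates of the other vertices then form a generic realization $\bar p$ of $G$.

Up to an orthogonal map, each $q\in X(G\circ v,p)$ has $q_v=p_v$. The edges at $v$ now fix all last coordinates, and the remaining equations say exactly that the first $d$ coordinates belong to $X(G,\bar p)$. □

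**Lemma 2.** *Obtain $G'$ from $G$ by replacing each loop $aa$ with a new copy of $K_{d,d,d}$ that meets the rest of the graph only in $a$. If $G$ is always bounded (resp. always unbounded) in $\mathbb R^d$, then so is $G'$.*

*Proof.* Let $p$ be generic. In any $q\in X(G',p)$, each copy is an orthogonal image of its position in $p$. So the new vertices are bounded, and $q|_V\in X(G,p|_V)$. Conversely, any $q\in X(G,p|_V)$ extends to the copy at $a$ by an orthogonal map taking $p_a$ to $q_a$. □

### 2.3 A necessary condition for global completability

The next proof follows Hendrickson [6], as proposed in [9].

**Proposition 3.** *Let $(G,p)$ be generic and globally completable in $\mathbb R^d$, with $n\ge d+1$ vertices. For every edge $e$, either $G-e$ is locally completable or $X(G-e,p)$ is unbounded.*

*Proof.* Suppose that neither holds, and put $X=X(G-e,p)$. The generic rank of $G-e$ is $k=dn-\binom d2-1$. Choose a spanning c-independent subgraph $B$ of $G-e$ with $k$ edges.

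The critical values of $f_B$ form a semialgebraic set defined over $\mathbb Q$, which has measure zero by Sard's theorem. Since $f_B(p)$ has algebraically independent coordinates, it is a regular value. Hence $C(G-e,q)$ has rank $k$ on a neighbourhood of $X$, and $X$ is a compact manifold of dimension $\binom d2+1$.

Every $q\in X$ spans $\mathbb R^d$. Otherwise we could move $q$ into $\mathbb R^{d-1}$ and make a further $\binom{d-1}2$ coordinates zero. The transcendence degree of $f_B(q)=f_B(p)$ would then be at most
$$(d-1)n-\binom{d-1}2=k-(n-d)<k.$$
Thus $O(d)$ acts freely, and the component of $X/O(d)$ containing the orbit of $p$ is a circle.

Since $G$ is locally completable, the inner product on $e$ has nonzero derivative along this circle at $p$. It therefore takes the same value at another point of the circle, contradicting global completability. □

## 3 Hinges

In Sections 3 and 4 we work in $\mathbb R^3$, with standard basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and write $m_{ij}=\langle p_i,p_j\rangle$.

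A *hinge* consists of three looped vertices $a,b,c$, the edges $ab$ and $bc$, and a nonempty set of further vertices called *terminals*. Each terminal is adjacent to $a$, $b$ and $c$.

**Lemma 4.** *Let $(L,p)$ be a generic hinge. There is a smooth family of realizations $q^t$, $t\in\mathbb R\setminus\{0\}$, such that*
$$X(L,p)=\{Rq^t\mid R\in SO(3),\ t\ne0\}.$$
*For each terminal $x$ there are nonzero constants $A_x,B_x$ and a vector $\xi_x\in\mathbf e_3^\perp$ such that*
$$q^t_x=A_x\xi_x+(A_xt+B_x/t)\,\mathbf e_3. \tag{1}$$
*Moreover:*

*(i) the first two coordinates of all the $\xi_x$ are algebraically independent, and this holds jointly for vertex-disjoint hinges in a generic framework;*

*(ii) in every $q\in X(L,p)$, the vectors $q_a,q_b,q_c$ are linearly independent, and so are the vectors of any three terminals.*

*Proof.* Up to rotation, the solutions of the five equations on $a,b,c$ are
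$$q_b=|p_b|\mathbf e_2,\qquad q_a=a'\mathbf e_1+a''\mathbf e_2,\qquad q_c=c'(\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_3)+c''\mathbf e_2.$$
Here $\theta$ is arbitrary, and the constants $a',c'>0$ and $a'',c''$ are algebraic over $\mathbb Q(p_a,p_b,p_c)$. For a terminal $x$, put
$$\beta_x=\frac{m_{xb}}{|p_b|},\qquad \alpha_x=\frac{m_{xa}-a''\beta_x}{a'},\qquad \gamma_x=\frac{m_{xc}-c''\beta_x}{c'}.$$
The three equations at $x$ say that $q_x=(\alpha_x,\beta_x,h_x)$, where
$$\alpha_x\cos\theta+h_x\sin\theta=\gamma_x.$$

The map $p_x\mapsto(\alpha_x,\beta_x,\gamma_x)$ is linear and invertible, with coefficients algebraic over $\mathbb Q(p_a,p_b,p_c)$. So all the numbers $\alpha_x,\beta_x,\gamma_x$ are algebraically independent, also across disjoint hinges. In particular $\gamma_x\ne\pm\alpha_x$, and a solution exists exactly when $\sin\theta\ne0$. We obtain (1) and (i) by setting
$$t=\cot(\theta/2),\qquad A_x=\frac{\gamma_x-\alpha_x}2,\qquad B_x=\frac{\gamma_x+\alpha_x}2,\qquad \xi_x=\frac{(\alpha_x,\beta_x,0)}{A_x}.$$

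The first part of (ii) follows from $\sin\theta\ne0$. For the second, the matrix of inner products between three terminals and $a,b,c$ is the same for $q$ as for $p$, and so is nonsingular. □

A sequence in $X(L,p)$ *diverges along* a unit vector $w$ if, for every terminal $x$, we have $|q_x|\to\infty$ and the line $\mathbb Rq_x$ tends to $\mathbb Rw$.

**Lemma 5.** *If $(L,p)$ is a generic hinge, then every sequence in $X(L,p)$ has a subsequence that converges in $X(L,p)$ or diverges along some unit vector.*

*Proof.* Pass to a subsequence in which $R$ converges in $SO(3)$ and $t$ converges in $[-\infty,\infty]$. If the limit of $t$ is finite and nonzero, then the subsequence converges. Otherwise (1) shows that it diverges along $\lim R\mathbf e_3$. □

We also need a first-order description of divergence, centred on one terminal.

**Lemma 6.** *Let $(L,p)$ be a generic hinge with a chosen terminal $x_0$, and put $\eta_x=\xi_x-\xi_{x_0}$. There is a smooth family $\hat q(s)\in X(L,p)$, $s>0$, such that each terminal satisfies*
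$$\hat q_x(s)=\frac{A_x}{s}\bigl(\mathbf e_3+s\eta_x+s^2\rho_x(s)\bigr), \tag{2}$$
*where $\rho_x$ is analytic on $\mathbb R$.*

*Proof.* Choose a skew-symmetric matrix $K$ with $K\mathbf e_3=-\xi_{x_0}$. Put $\hat q(s)=\exp(sK)\,q^{1/s}$ and expand using (1). □

## 4 Orthogonal Representations at Infinity

Let $H$ be a connected simple graph with $N\ge2$ vertices. An *orthogonal representation* of $H$ assigns a unit vector $w_v\in\mathbb R^3$ to each vertex so that adjacent vertices receive orthogonal vectors. No condition is imposed on nonadjacent vertices.

For $D\subseteq E(H)$, the representation is *$D$-regular* if the map
$$g:(\mathbb S^2)^{V(H)}\to\mathbb R^D,\qquad g(n)=(\langle n_u,n_v\rangle)_{uv\in D},$$
has surjective derivative at $w$.

If $D$ is the edge set of a spanning tree, then every orthogonal representation is $D$-regular. To see this, root the tree and move each non-root vector towards that of its parent. These variations give a triangular submatrix of the derivative with nonzero diagonal.

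Fix edge sets $T\subseteq D\subseteq E(H)$, where $T$ is a spanning tree. Root $T$ at a vertex $r$ and choose a child $r'$ of $r$. We build a graph $G=G(H,D,T)$ as follows.

1. For each $v\in V(H)$, take a hinge $L_v$ with a chosen terminal $x_v$. These hinges are vertex-disjoint.
2. For each $uv\in D$, add the edge $x_ux_v$.
3. For each $uv\in T$, add two edges, each joining a new terminal of $L_u$ to a new terminal of $L_v$. For $uv=rr'$, add three such edges instead.
4. For each $uv\in E(H)\setminus D$, choose an end $u$. Add a hinge $L_{uv}$ with three new looped vertices, whose terminals are $x_u$ and a new vertex $z_{uv}$. Then add the edge $z_{uv}x_v$.

We call the edges between hinges in Steps 2 and 3 *links*. Step 3 will force the hinges to diverge together. Step 4 imposes orthogonality in the limit without removing a degree of freedom.

Every hinge satisfies $3|V|-|E|=4$, and each application of Step 4 adds four vertices and twelve edges. Hence
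$$3|V(G)|-|E(G)|=4N-|D|-(2N-1)=2N+1-|D|. \tag{3}$$

**Theorem 7.** *Let $G=G(H,D,T)$, and let $p$ be any generic realization of $G$ in $\mathbb R^3$.*

*(a) If $X(G,p)$ is unbounded, then $H$ has an orthogonal representation.*

*(b) If $w$ is a $D$-regular orthogonal representation of $H$, then $X(G,p)$ contains a sequence in which each $L_v$ diverges along $w_v$.*

*(c) If the graph $(V(H),D)$ has a $D$-regular orthogonal representation, then $G+\ell$ is c-independent, where $\ell$ is the loop at $x_r$.*

### 4.1 From divergence to orthogonality

*Proof of Theorem 7(a).* Take a sequence in $X(G,p)$ whose norms tend to infinity. By Lemma 5 we may assume that each hinge converges or diverges along a unit vector. Every vertex lies in a hinge, so some hinge diverges. Since $L_{uv}$ and $L_u$ share a terminal, one diverges if and only if the other does, and then they diverge along the same line. Hence some $L_u$ diverges.

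Suppose that $uv\in T$, that $L_u$ diverges along $w_u$, and that $L_v$ converges. For each link $xy$ from $L_u$ to $L_v$, divide $\langle q_x,q_y\rangle=m_{xy}$ by $|q_x|$. In the limit we obtain $\lim q_y\perp w_u$. Thus three distinct terminals of $L_v$ have linearly dependent limits, contrary to Lemma 4(ii).

Since $T$ is a spanning tree, every $L_v$ therefore diverges along some $w_v$. For each $uv\in E(H)$, one of $x_ux_v$ and $z_{uv}x_v$ is an edge of $G$. Dividing its equation by the norms of both ends gives $w_u\perp w_v$ in the limit. □

### 4.2 From orthogonality to divergence

*Proof of Theorem 7(b).* We first place the hinges $L_v$ so that all links are satisfied, and then insert the hinges $L_{uv}$.

**The link equations.** Apply Lemma 6 to $L_v$ with $x_0=x_v$. For a small parameter $\varepsilon>0$, place $L_v$ at $R_v\hat q(\varepsilon\sigma_v)$, where $R_v\in SO(3)$ and $\sigma_v>0$ are unknowns. Put $n_v=R_v\mathbf e_3$.

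For a link $xy$ from $L_u$ to $L_v$, define
$$F_{xy}=\frac{\varepsilon^2\sigma_u\sigma_v}{A_xA_y}\bigl(\langle q_x,q_y\rangle-m_{xy}\bigr).$$
By (2), this function extends analytically to $\varepsilon=0$, and
$$F_{xy}=\langle n_u,n_v\rangle+\varepsilon\bigl(\langle\eta_x,\sigma_uR_u^\top n_v\rangle+\langle\eta_y,\sigma_vR_v^\top n_u\rangle\bigr)+O(\varepsilon^2).$$
Since $\eta_{x_v}=0$, the links of Step 2 satisfy
$$F_{x_ux_v}=\langle n_u,n_v\rangle+O(\varepsilon^2). \tag{4}$$
For a link $xy$ of Step 3, the function $F^*_{xy}=(F_{xy}-F_{x_ux_v})/\varepsilon$ is also analytic, and
$$F^*_{xy}=\langle\eta_x,\sigma_uR_u^\top n_v\rangle+\langle\eta_y,\sigma_vR_v^\top n_u\rangle+O(\varepsilon). \tag{5}$$

To fix the scale, put
$$F_\ell=\varepsilon^2|q_{x_r}|^2/A_{x_r}^2-1=\sigma_r^{-2}-1+O(\varepsilon^2).$$
By regularity, there is a smooth map $h$ with $2N-|D|$ components such that $h(w)=0$ and $(g,h)$ is a system of local coordinates at $w$. Consider the system
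$$F_{x_ux_v}=0\ \ (uv\in D),\qquad h(n)=0,\qquad F_\ell=0,\qquad F^*_{xy}=0\ \ (xy\text{ in Step 3}). \tag{6}$$
It has $4N$ equations in the $4N$ unknowns $(R_v,\sigma_v)$. For $\varepsilon>0$, its solutions satisfy every link.

**A nonsingular solution at $\varepsilon=0$.** The first three groups of equations are solved by $n=w$ and $\sigma_r=1$. Their linearizations force $\dot n=0$ and $\dot\sigma_r=0$. With these values fixed, we solve the equations (5) down the tree.

Let $v$ be a child of $u$, and put
$$\nu=\sigma_uR_u^\top w_v,\qquad \zeta=\sigma_vR_v^\top w_u.$$
Both vectors lie in $\mathbf e_3^\perp\setminus\{0\}$. The pairs $(R_v,\sigma_v)$ with $R_v\mathbf e_3=w_v$ serve as polar coordinates for $\zeta$: they parametrize this punctured plane diffeomorphically. The equations for $uv$ are
$$\langle\eta_x,\nu\rangle+\langle\eta_y,\zeta\rangle=0, \tag{7}$$
one for each link $xy$ added for $uv$ in Step 3. Their coefficients are algebraically independent by Lemma 4(i).

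We begin with $uv=rr'$. As $R_r$ varies subject to $R_r\mathbf e_3=w_r$, the vector $\nu$ runs diffeomorphically over the unit circle. The system (7) has a generic $3\times4$ matrix, so its kernel is a line spanned by a vector $(\nu_0,\zeta_0)$ with both parts nonzero. Normalize so that $|\nu_0|=1$. This line meets the cylinder $|\nu|=1$ transversally. We thus obtain a nonsingular solution for $R_r,R_{r'},\sigma_{r'}$.

For every other tree edge, taken with parents before children, $\nu\ne0$ is already determined. The two vectors $\eta_x$ form a basis of $\mathbf e_3^\perp$, as do the two vectors $\eta_y$. So (7) has a unique solution $\zeta$, which is nonzero and nonsingular. This determines $(R_v,\sigma_v)$.

We have found a solution of (6) at $\varepsilon=0$ whose Jacobian is block triangular with invertible diagonal blocks. By the implicit function theorem, it extends to a solution for all small $\varepsilon$. Equations (4) and (6) give $(g,h)(n)=O(\varepsilon^2)$, and hence $n=w+O(\varepsilon^2)$. By (2),
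$$q_{x_v}=\frac{A_{x_v}}{\varepsilon\sigma_v}\bigl(w_v+O(\varepsilon^2)\bigr), \tag{8}$$
where $\sigma_v$ tends to a positive limit.

**The remaining hinges.** Consider $L_{uv}$, and write $x=x_u$, $y=x_v$ and $z=z_{uv}$. Apply Lemma 6 to $L_{uv}$ with $x_0=x$, marking its constants with primes.

The norm $|\hat q_x(s)|$ is continuous on $(0,1]$ and tends to infinity as $s\to0$. For small $\varepsilon$ we can therefore choose $s\in(0,1]$ with $|\hat q_x(s)|=|q_x|$, and $s\to0$ as $\varepsilon\to0$. Rotate this realization of $L_{uv}$ so that its terminal $x$ is at $q_x$.

Let $q_z^\perp$ and $q_y^\perp$ denote components orthogonal to $q_x$, and write $q_z=\lambda q_x+q_z^\perp$. By (2),
$$\lambda\to A'_z/A'_x,\qquad |q_z^\perp|\to|A'_z|\,|\eta'_z|>0.$$
As we rotate $L_{uv}$ about $q_x$, the inner product $\langle q_z,q_y\rangle$ takes every value in the interval with centre $\lambda\langle q_x,q_y\rangle$ and radius $|q_z^\perp|\,|q_y^\perp|$.

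Since $w_u\perp w_v$, equation (8) shows that the centre stays bounded while the radius tends to infinity. For small $\varepsilon$, some rotation therefore gives $\langle q_z,q_y\rangle=m_{zy}$. These choices do not move any $L_v$, so they can be made independently for all $uv\in E(H)\setminus D$.

We obtain a point of $X(G,p)$ for every small $\varepsilon>0$, and each $L_v$ diverges along $w_v$ as $\varepsilon\to0$. □

### 4.3 Independence

*Proof of Theorem 7(c).* Let $G_0$ be the graph built in Steps 1–3. Apply the preceding proof to $(V(H),D)$, and let $q$ be the resulting realization of $G_0$ for a small $\varepsilon>0$.

The rows of $C(G_0,q)$ belonging to the hinges are independent. This follows from Lemma 4(ii) by adding the vertices of each hinge in the order $b$, $a$, $c$, and then the terminals.

The Jacobian of (6) is still invertible at $q$. So the differentials of $F_\ell$ and of the functions $F_{xy}$, over all links, are independent as functions of $(R,\sigma)$. At a solution, these are nonzero multiples of the differentials of $|q_{x_r}|^2$ and $\langle q_x,q_y\rangle$. Variations of $(R,\sigma)$ are annihilated by all hinge rows. Hence $C(G_0+\ell,q)$ has independent rows, and $G_0+\ell$ is c-independent.

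It remains to show that, at a generic $p$, the twelve rows added in an application of Step 4 are independent on the twelve new columns. Let $\dot p$ vanish on the old vertices and be annihilated by these rows. Since $\dot p_{x_u}=0$, it is an infinitesimal motion of $L_{uv}$ with a loop added at $x_u$.

That graph is locally completable, since it arises from the looped triangle on $a,b,x_u$ by 0-extensions at $c$ and $z_{uv}$. Thus $\dot p$ restricts on $L_{uv}$ to an infinitesimal rotation about $p_{x_u}$. The edge $z_{uv}x_v$ forces this rotation to vanish, because $p_{x_u},p_{z_{uv}},p_{x_v}$ are linearly independent. □

**Example.** The graph $G(K_3,T,T)$ is always unbounded, whereas $G(K_4,T,T)$ is always bounded. By Theorem 7(c), the length of $q_{x_r}$ varies along a flex in both cases. So a graph can be always bounded even though some diagonal entries are not locally determined.

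## 5 Boundedness Is Hard to Decide

**Theorem 8.** *Fix $d\ge3$. Consider the problem of deciding whether a graph $G$ is always bounded in $\mathbb R^d$, given the promise that it is either always bounded or always unbounded.*

*(a) The problem is $\forall\mathbb R$-hard, even for simple graphs.*

*(b) It is coNP-hard even when $G=G^+-\ell$, where $G^+$ is a given minimally locally completable graph, with loops allowed, and $\ell$ is a given loop of $G^+$.*

*Both statements hold under deterministic polynomial-time many-one reductions.*

We need two lemmas on orthogonal representations. The first is a von Staudt construction, close to the result of Herrmann, Sokoli and Ziegler [7] on cross product terms, and we claim no novelty for it. We include a proof because our representations may assign parallel vectors to nonadjacent vertices. The graph used to fix coordinates is due to Yu and Oh [14].

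**Lemma 9.** *It is $\exists\mathbb R$-hard to decide whether a connected simple graph has an orthogonal representation in $\mathbb R^3$.*

*Proof.* We reduce from the following problem, which is $\exists\mathbb R$-complete [1]: given equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all variables in $[1/2,2]$.

To *tie* three vertices means to add a new vertex adjacent to all three. A representation extends to the new vertex exactly when the three vectors are linearly dependent. In this proof we specify vectors only up to nonzero scalars.

**Coordinates.** Take a triangle $c_1c_2c_3$ and triangles $c_ky_ky'_k$ for $k=1,2,3$. Tie the four triples
$$y_1y_2y_3,\qquad y_1y'_2y'_3,\qquad y'_1y_2y'_3,\qquad y'_1y'_2y_3.$$
In any representation we may assume that $c_k$ receives $\mathbf e_k$. Then $y_1,y_2,y_3$ receive vectors
$$(0,a_1,b_1),\qquad (b_2,0,a_2),\qquad (a_3,b_3,0),$$
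and the vector of $y'_k$ is obtained by replacing $(a_k,b_k)$ with $(-b_k,a_k)$.

The determinant of the displayed vectors is $a_1a_2a_3+b_1b_2b_3$. The four ties are therefore equivalent to
$$(a_1,b_1)\otimes(a_2,b_2)\otimes(a_3,b_3)=-(b_1,a_1)\otimes(b_2,a_2)\otimes(b_3,a_3).$$
This holds when $b_k=-a_k$ for all $k$, and it always implies $b_k=\pm a_k$. After changing signs of coordinates, we may thus assume that $y'_1,y'_3,y_3$ receive $(0,1,1)$, $(1,1,0)$, $(1,-1,0)$, respectively.

**Arithmetic.** For a point $x=(x_1:x_0)$ of the real projective line, regarded as $x_1/x_0$, put
$$\begin{aligned}P_1(x)&=(x_1,x_0,0), & P_2(x)&=(0,x_1,x_0),\\ P_3(x)&=(-x_1,0,x_0), & P_4(x)&=(x_1,x_0,-x_0).\end{aligned}$$
These parametrize the directions orthogonal to $\mathbf e_3$, $\mathbf e_1$, $\mathbf e_2$ and $(0,1,1)$, respectively. We have
$$\det(P_1(x),P_2(y),P_3(z))=x_1y_1z_0-x_0y_0z_1, \tag{9}$$
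$$\det(P_1(x),P_3(y),P_4(z))=x_0y_0z_1-x_1y_0z_0-x_0y_1z_0. \tag{10}$$

For each variable, add vertices $v_1,v_2,v_3,v_4$ adjacent to $c_3,c_1,c_2,y'_1$, respectively. Tie the triples $v_1y'_1v_3$, $y'_3v_2v_3$ and $v_1c_3v_4$. By (9) and (10), these ties say exactly that each $v_i$ receives $P_i(x)$ for one common point $x$.

An edge from $v_1$ to $y_3$ imposes $x=1$. Further ties impose the homogeneous versions (9) and (10) of $xy=z$ and $x+y=z$. When $x$ and $y$ are finite, these force the usual finite value of $z$. In particular, we can create the constants $1,\dots,6$ and impose all the given equations.

**Ranges.** For each original variable $x$, introduce new variables and impose
$$tt'=1,\qquad t+t'=s,\qquad su=6,\qquad u+5=u',\qquad 4x=u'.$$
The point $t=(t_1:t_0)$ is arbitrary. The homogeneous equations give, successively,
$$t'=(t_0:t_1),\qquad s=(t_0^2+t_1^2:t_0t_1),\qquad u=\frac{6t_0t_1}{t_0^2+t_1^2},\qquad x=\frac{u+5}4.$$
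They are therefore solvable exactly when $x\in[1/2,2]$.

The resulting graph is connected, simple and of linear size. It has an orthogonal representation if and only if the given system has a solution. □

The second lemma uses the triangular prism gadget of Peeters [10]. The additional property we need is regularity.

**Lemma 10.** *Given a simple graph $J$, one can construct in polynomial time a simple graph $H$ and a connected spanning subgraph $(V(H),D)$ with $|D|=2|V(H)|-3$ such that:*

*(i) $(V(H),D)$ has a $D$-regular orthogonal representation;*

*(ii) if $J$ is 3-colourable, then $H$ has a $D$-regular orthogonal representation;*

*(iii) if $J$ is not 3-colourable, then $H$ has no orthogonal representation.*

*Proof.* A *prism extension* on an ordered edge $(a,b)$ adds four vertices $u,v,u',v'$, the triangles $auv$ and $bu'v'$, and the edges $uu'$ and $vv'$. We call $u$ its *output*.

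Choose coordinates with $w_a=\mathbf e_1$ and $w_b=\mathbf e_2$. The six triangle equations have independent differentials in the new vectors, and their solutions are
$$\begin{aligned}w_u&=(0,\cos\alpha,\sin\alpha), & w_v&=\pm(0,-\sin\alpha,\cos\alpha),\\ w_{u'}&=(\cos\beta,0,\sin\beta), & w_{v'}&=\pm(-\sin\beta,0,\cos\beta).\end{aligned}$$
The other two equations are $\sin\alpha\sin\beta=0$ and $\cos\alpha\cos\beta=0$. They hold exactly when $\sin\alpha=\cos\beta=0$ or $\cos\alpha=\sin\beta=0$. In both cases their Jacobian in $(\alpha,\beta)$ has determinant $\pm1$.

So the possible output vectors are exactly $\pm w_b$ and $\pm w_a\times w_b$. Moreover, if a representation is regular with respect to all the old edges, then each extension is regular with respect to all the old and new edges.

Start with a single edge $ab$. For each $j\in V(J)$, perform a prism extension on $(a,b)$ with output $u_j$. Then perform one on $(u_j,a)$ and name its output $j$. Let $D$ be the resulting edge set. Each extension adds four vertices and eight edges, so $D$ has the required size.

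All representations of this graph are $D$-regular. When $w_a=\mathbf e_1$ and $w_b=\mathbf e_2$, each $w_j$ lies on a coordinate axis, and the axes can be chosen arbitrarily and independently. Obtain $H$ by adding the edges of $J$. These edges are satisfied exactly when the chosen axes form a proper 3-colouring of $J$. □

*Proof of Theorem 8.* (a) Take a connected simple graph $H$ with at least two vertices, choose a spanning tree $T$, and form $G(H,T,T)$. Every orthogonal representation of $H$ is $T$-regular. By Theorem 7, this graph is always unbounded in $\mathbb R^3$ if $H$ has an orthogonal representation, and always bounded otherwise.

Take $d-3$ looped cones, and then remove the loops as in Lemma 2. By Lemmas 1 and 2, the resulting simple graph satisfies the same dichotomy in $\mathbb R^d$. The result follows from Lemma 9.

(b) Given $J$, take $H$ and $D$ from Lemma 10, choose a spanning tree $T\subseteq D$, and put $G=G(H,D,T)$. By Theorem 7, $G$ is always unbounded if $J$ is 3-colourable, and always bounded otherwise.

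In both cases $G^+=G+\ell$ is c-independent by Theorem 7(c). It has $3|V(G)|-3$ edges by (3), so it is minimally locally completable. Since 3-colourability is NP-complete, this proves (b) for $d=3$.

A looped cone preserves local completability as the dimension increases by one. It also preserves minimality, because
$$dn-\binom d2+(n+1)=(d+1)(n+1)-\binom{d+1}2.$$
Lemma 1 now gives the result for all $d\ge3$. □

## 6 Concluding remarks

Our results leave the case $d=2$ open. The construction has no direct planar analogue: Step 4 uses rotation about a vector, and a graph has an orthogonal representation in $\mathbb R^2$ exactly when it is bipartite. Is every connected graph that is always bounded in $\mathbb R^2$ locally completable?

Theorem 8(b) shows that the condition in Proposition 3 is hard to test for a specified edge when $d\ge3$. It does not determine the complexity of global completability itself. We also do not know whether coNP can be replaced by $\forall\mathbb R$ in Theorem 8(b).
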